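# Differentially private Gaussian vector sums in polynomial time: the price of a small δ

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to release the sum of $n$ Gaussian vectors under $(\varepsilon,\delta)$-differential privacy is to scale, clip and add Gaussian noise. Its squared error is about $\|\sigma\|_1^2\ln(1/\delta)/\varepsilon^2$, where $\sigma$ lists the standard deviations. I ask how much of this dependence on $\delta$ an efficient algorithm has to pay. I give a mechanism that runs in time $O(n^2d)$ and has error

$$O\left(\frac{\ln n}{\varepsilon^2}\left(\|\sigma\|_1^2+\ln(1/\delta)\,\|\sigma\|_{4/3}^2\right)\right).$$

For standard Gaussian data in dimension $d$, the order of this bound stays the same down to $\delta=e^{-\sqrt d}$. A variant has error $\tilde O(d^{5/2}/\varepsilon^2)$ at $\delta=0$. I then prove a matching lower bound under the bipartite planted clique conjecture. Together with an earlier algorithm for small datasets, this determines the best polynomial-time error up to a factor $n^{o(1)}$, for all variances, all $\varepsilon\le1$ and all $\delta\le1/n$.

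## 1 Introduction

Sums of vectors underlie many computations on sensitive data, and differential privacy limits what such a sum can reveal about one person. The guarantee has a parameter $\delta$, roughly the chance that the protection fails. One would like it to be extremely small, but the variance of the Gaussian Mechanism grows in proportion to $\ln(1/\delta)$.

Poulsen [16] studies the release of the sum of a specific dataset drawn from a known normal distribution. He shows how to scale the dimensions so that clipping and adding Gaussian noise gives a small error. The dependence on $\delta$ is a common factor in all the mechanisms he compares. This suggests a question:

> *How small can $\delta$ be made before an efficient algorithm has to lose accuracy on this sum, and how should the dimensions be scaled beyond that point?*

For standard Gaussian data and large $n$, the answer is in the table. It shows $\varepsilon^2$ times the squared error, with $L=\ln(1/\delta)$ and powers of $\ln n$ left out.

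| | Clipping and adding noise | **This paper** | No limit on time [7] |
|---|---|---|---|
| $L\le\sqrt d$ | $d^2L$ | $d^2$ | $d^2$ |
| $\sqrt d\le L\le d$ | $d^2L$ | $d^{3/2}L$ | $d^2$ |
| $L\ge d$, or $\delta=0$ | $d^3$ | $d^{5/2}$ | $d^2$ |

Under the bipartite planted clique conjecture, the middle column is optimal for polynomial time. For unequal variances, the mechanism scales dimension $j$ by about $\sigma_j^{-1/2}$ when $\delta$ is moderate, as in [16], and by about $\sigma_j^{-2/3}$ when $\delta$ is very small.

Section 3 reviews earlier mechanisms and gives the new one. Section 4 bounds its error, Section 5 proves the lower bounds, and Section 6 evaluates the result for skewed variances.

## 2 Definitions & Preliminaries

A dataset $X\in\mathbb R^{n\times d}$ has entries $x_1,\dots,x_n$, where $n\ge2$. Its sum is $f(X)=\sum_i x_i$. Two datasets are neighboring, written $X\sim X'$, if they differ in at most one entry.

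**Definition 2.1** ([9]). *An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(X)\in S]\le e^\varepsilon\Pr[M(X')\in S]+\delta$ for all $X\sim X'$ and all measurable $S$.*

I use post-processing and basic composition [9]. Iterating the definition gives *group privacy*: if $X$ and $X'$ differ in at most $k$ entries, then

$$\Pr[M(X)\in S]\le e^{k\varepsilon}\left(\Pr[M(X')\in S]+k\delta\right).\tag{1}$$

**Error Measure.** Privacy must hold for all datasets. Accuracy is measured on independent entries $x_i\sim\mathcal N(\mu,\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2))$, with $\mu$ and $\sigma_1\ge\dots\ge\sigma_d>0$ known:

$$\mathrm{Err}(M)=\mathbb E\|M(X)-f(X)\|^2 .$$

Any known covariance reduces to this case by a rotation. The data is *standard* if $\mu=0$ and all $\sigma_j=1$.

Throughout, $0<\varepsilon\le1$, $0\le\delta\le1/n$ and $L=\ln(1/\delta)\le\infty$. The symbol $\odot$ is the element-wise product, and $\tilde O$ hides powers of $\ln(nd)$ but never of $L$. Running time counts real arithmetic operations and random samples. The optimal error will turn out to be

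$$\Psi=\max_{j\in[d]}\ \sigma_j^2R(j),\qquad R(j)=\min\left\{nj,\ \frac{j^2+j^{3/2}\min\{L,\ j,\ \varepsilon\sqrt n\}}{\varepsilon^2}\right\}.\tag{2}$$

### 2.1 Gaussian Random Variables

**Lemma 2.1.** *Let $a,a'\sim\mathcal N(0,\operatorname{diag}\lambda)$ be independent, and let $t\ge1$. Then*

$$\Pr\left[\|a\|^2>\|\lambda\|_1+4t\|\lambda\|_2\right]\le e^{-t},\qquad\Pr\left[|\langle a,a'\rangle|>2t\|\lambda\|_2\right]\le3e^{-t}.$$

**Proof.** The first bound follows from [13, Lemma 1], which has the smaller deviation $2\sqrt t\|\lambda\|_2+2t\|\lambda\|_\infty$. For the second, put $s=1/(2\|\lambda\|_2)$. Then $\mathbb Ee^{s\langle a,a'\rangle}=\prod_j(1-s^2\lambda_j^2)^{-1/2}\le2/\sqrt3$. Apply Markov's inequality to both tails. ■

**Lemma 2.2** ([2, Lemma 2.2]). *If $v$ is uniform on the unit sphere of $\mathbb R^d$, $q$ is fixed and $0\le\theta\le1/2$, then $\Pr[\langle q,v\rangle>\theta\|q\|]\le e^{-d\theta^2/2}$.*

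To *clamp* a vector is to project it onto $[-n,n]^d$. This map is 1-Lipschitz. Since $(|y|-n)_+^2\le y^4/n^2$, standard data satisfies

$$\mathbb E\|\operatorname{clamp}(f(X))-f(X)\|^2\le3d.\tag{3}$$

## 3 Algorithms

### 3.1 Earlier mechanisms

Poulsen [16], building on work of Pagh and Lebeda, multiplies dimension $j$ by $b_j\propto\sigma_j^{-1/2}$, clips to a ball and adds Gaussian noise. When no few dimensions dominate, the noise has squared norm of order $L\|\sigma\|_1^2/\varepsilon^2$. Aumüller et al. [1] and Dagan et al. [8] use this scaling to estimate an unknown mean, with the same factor $L$. For standard data, Laplace noise gives error $\tilde O(d^3/\varepsilon^2)$ at $\delta=0$.

The closest work is by Chen, Ding, Majid and McKelvie, who treat $\delta=0$.

**Theorem 1** ([7, Theorem 1.1], with prior covariance $I$). *Let $\nu\sim\mathcal N(0,I_d)$. Given $\nu$, let $y_1,\dots,y_n\sim\mathcal N(\nu,I_d)$ be independent, where $n\ge\tilde\Omega(d/\varepsilon)$. There is a polynomial-time $(\varepsilon,0)$-DP algorithm whose output, with probability at least $1-n^{-2}$, is within distance*

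$$\tilde O\left(\frac{d^{3/4}}{\varepsilon^{1/2}n^{3/4}}+\frac d{\varepsilon n}\right)$$

*of $\frac1{n+1}\sum_iy_i$. Without a limit on time, the first term can be dropped.*

To use this on standard data, draw $\nu$, run the algorithm on $y_i=x_i+\nu$, multiply by $n+1$, subtract $n\nu$ and clamp. If $n$ is too small for the theorem, output $0$. By (3), this gives

$$\mathrm{Err}=\tilde O\left(\frac{d^2+d^{3/2}\,\varepsilon\sqrt n}{\varepsilon^2}\right).\tag{4}$$

The $4/3$-norm also appears in their bound for unequal variances. My results replace $\varepsilon\sqrt n$ in (4) by $\min\{L,d\}$, which removes the polynomial growth in $n$.

Chen et al. also give a lower bound, based on the low-degree heuristic. It concerns pure DP with failure probability $e^{-\Theta(d)}$. The lower bound in Section 5 comes from a reduction, covers $\delta>0$, and applies to the expected error.

### 3.2 Filtering correlated pairs

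Independent Gaussian vectors are nearly orthogonal, and clipping makes no use of this. The first step of the new mechanism enforces near-orthogonality on every dataset. For $\delta>0$, put

$$\ell=\ln(2n),\quad L_0=\ln(3/\delta),\quad\tau=\frac\varepsilon{20},\quad\rho=\frac{\tau^2}{8\ell},\quad\kappa=\frac{\tau^2}{8L_0}.$$

Note that $1\le\ell\le L_0$. Call a family of vectors *incoherent* if $\|a_i\|^2\le\rho$ for all $i$ and $|\langle a_i,a_j\rangle|\le\kappa$ for all $i\ne j$.

> **Algorithm 1** The pair filter
>
> **Input** Vectors $a_1,\dots,a_n$
>
> 1. Set $U\leftarrow\emptyset$.
> 2. For $i=1,\dots,n$:
>    - If $\|a_i\|^2>\rho$, skip $i$.
>    - Otherwise, if some $j\in U$ *conflicts* with $i$, meaning $|\langle a_i,a_j\rangle|>\kappa$, remove the smallest such $j$ from $U$.
>    - Otherwise, add $i$ to $U$.
> 3. Return $U$.

The cancellation is that of the Boyer–Moore majority vote [4], and the cancelled pairs form a greedy matching. The stability of greedy matchings was used for privacy in [3]. Filtering by a pairwise condition before aggregating is the idea of FriendlyCore [17].

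**Lemma 3.1.** *The family $(a_i)_{i\in U}$ is incoherent. If $U^-$ is the output when one given index $p$ is skipped, then $U$ and $U^-$ differ in at most one index.*

**Proof.** An index is added only if it is short and has no conflict in $U$, which gives the first claim.

After step $p$, the two runs differ in at most one index. If they are ever equal from then on, they stay equal. Suppose they hold $P$ and $P\cup\{q\}$ when a later index $i$ arrives and is not skipped.

- If $i$ has no conflict in $P\cup\{q\}$, both runs add it.
- If its smallest conflict there is $j\neq q$, both runs remove $j$.
- If its smallest conflict is $q$, the larger set becomes $P$, and the other gains or loses one index.

In each case the sets still differ in one index. ■

### 3.3 The Noise-First Mechanism

With noise $u\sim\mathcal N(0,I)$, the privacy loss of an entry $a$ is about $\langle u,a\rangle$. The Gaussian Mechanism pays the factor $L$ to make a large value of this inner product very unlikely. The new mechanism draws $u$ first, and reduces the weight of entries for which the value is large.

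Let $p(s)=10s^3-15s^4+6s^5$, and define

$$h(z)=\begin{cases}1&|z|\le2\tau,\\1-p\left(\frac{|z|-2\tau}{2\tau}\right)&2\tau\le|z|\le4\tau,\\0&|z|\ge4\tau.\end{cases}$$

Then $h$ is twice continuously differentiable, with $0\le h\le1$, $|h'|\le1/\tau$ and $|h''|\le2/\tau^2$.

> **Algorithm 2** The Noise-First Mechanism
>
> **Input** Dataset $X$, center $\hat\mu$, scaling vector $b$ with positive entries
>
> 1. Set $a_i\leftarrow(x_i-\hat\mu)\odot b$ for $i\in[n]$.
> 2. Compute $U$ by Algorithm 1.
> 3. Sample $u\sim\mathcal N(0,I)$.
> 4. Set $T\leftarrow u+\sum_{i\in U}h(\langle u,a_i\rangle)\,a_i$.
> 5. Return $n\hat\mu+T\odot b^{-1}$.

The privacy proof changes variables in the noise, as for objective perturbation [6]. Here the map from $u$ to $T$ need not be injective, so I construct the change of variables as a flow, in the manner of Moser [15].

**Lemma 3.2.** *Let $a_0,\dots,a_N$ be incoherent, with $N<n$. For $t\in[0,1]$ let*

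$$T_t(u)=u+t\,h(\langle u,a_0\rangle)a_0+\sum_{i=1}^Nh(\langle u,a_i\rangle)a_i .$$

*For $u\sim\mathcal N(0,I)$, $s\in\{0,1\}$ and every measurable $S$,*

$$\Pr[T_s(u)\in S]\le e^{\varepsilon/2}\Pr[T_{1-s}(u)\in S]+\delta/3 .$$

**Proof.** Write $z_i=\langle u,a_i\rangle$, and put

$$m=\lceil L_0/\ell\rceil,\qquad\Lambda=\rho+(m-1)\kappa\le\frac{\tau^2}{4\ell}.$$

In the Gram matrix of at most $m$ of the vectors, the absolute values in any row or column sum to at most $\Lambda$.

*Step 1: few entries are correlated with the noise.* Let $G$ be the open set of those $u$ for which fewer than $m$ indices $i\in[N]$ have $|z_i|\ge\tau$. If $u\notin G$, some signed sum of $m$ of the vectors has inner product at least $m\tau$ with $u$. There are at most $(2n)^m$ such sums, each of squared norm at most $m\Lambda$. Hence

$$\Pr[u\notin G]\le(2n)^me^{-m\tau^2/(2\Lambda)}\le e^{-m\ell}\le\delta/3.\tag{5}$$

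*Step 2: a vector field.* Let $\Omega\supseteq G$ be the open set on which fewer than $m$ indices $i\in[N]$ have $|z_i|\ge2\tau$. Fix $u\in\Omega$, and let $B$ consist of these indices and the index $0$. Then $|B|\le m$, and $h'(z_i)=h''(z_i)=0$ for $i\notin B$.

Let $A$ have columns $a_i$ for $i\in B$, and let $\Gamma=A^TA$. Put $w_0=t$ and $w_i=1$ for $i\ne0$, and let $D=\operatorname{diag}(w_ih'(z_i))_{i\in B}$. The Jacobian of $T_t$ at $u$ is

$$J=I+ADA^T .$$

Since $\Lambda/\tau\le1/2$, the matrix $J$ is invertible and $\|J^{-1}\|\le2$. From $JA=A(I+D\Gamma)$ we get

$$J^{-1}a_0=Ac,\qquad c=(I+D\Gamma)^{-1}e_0,\qquad\|c\|_1\le2.$$

The last bound holds because $D\Gamma$ has norm at most $1/2$ as an operator on $\ell_1$.

Define the continuously differentiable field $W_t(u)=-h(z_0)J^{-1}a_0$ on $\Omega$. It satisfies

$$\|W_t\|\le2\sqrt\rho,\qquad|\langle u,W_t\rangle|\le8\tau,\qquad|\operatorname{div}W_t|\le\tau.\tag{6}$$

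The first bound is immediate.

For the second, $\langle u,W_t\rangle=-h(z_0)\sum_{i\in B}c_iz_i$. If $h(z_0)\ne0$, then $|z_0|\le4\tau$. Since $c=e_0-D\Gamma c$, an index $i\ne0$ with $c_i\ne0$ has $h'(z_i)\ne0$, and so $|z_i|\le4\tau$. Now use $\|c\|_1\le2$.

For the third, differentiating $J^{-1}$ gives

$$\operatorname{div}W_t=-h'(z_0)\,a_0^TJ^{-1}a_0+h(z_0)\sum_{i\in B}w_ih''(z_i)\,(a_i^TJ^{-1}a_i)\,(a_i^TJ^{-1}a_0).$$

The numbers $a_i^TJ^{-1}a_0$ for $i\in B$ form the vector $\Gamma c$, whose $\ell_1$-norm is at most $2\Lambda$. Therefore

$$|\operatorname{div}W_t|\le\frac{2\rho}\tau+\frac2{\tau^2}\cdot2\rho\cdot2\Lambda\le\frac{6\rho}\tau\le\tau .$$

*Step 3: the flow.* Start at $u_s=u\in G$ and solve $\dot u_t=W_t(u_t)$ from time $s$ to time $1-s$. By (6), $u_t$ moves by at most $2\sqrt\rho$, so each $z_i$ moves by at most $2\rho\le\tau/2$. The solution therefore stays in a compact subset of $\Omega$ and exists on the whole interval. The map $\Phi(u)=u_{1-s}$ is injective and continuously differentiable on $G$.

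Along the flow, $\frac d{dt}T_t(u_t)=h(z_0)a_0+JW_t=0$. Thus $T_{1-s}(\Phi(u))=T_s(u)$.

Let $\varphi$ be the standard Gaussian density. By Liouville's formula,

$$\frac d{dt}\ln\left(\varphi(u_t)\det\frac{\partial u_t}{\partial u}\right)=-\langle u_t,W_t\rangle+\operatorname{div}W_t .$$

By (6), this is at most $9\tau\le\varepsilon/2$ in absolute value. For $E=G\cap T_s^{-1}(S)$, a change of variables gives

$$\Pr[u\in E]\le e^{\varepsilon/2}\Pr[u\in\Phi(E)]\le e^{\varepsilon/2}\Pr[T_{1-s}(u)\in S].$$

Adding (5) finishes the proof. ■

**Theorem 2.** *For $\delta>0$ and any fixed $\hat\mu$ and $b$, Algorithm 2 is $(\varepsilon,\delta)$-DP and runs in time $O(n^2d)$.*

**Proof.** Let $X$ and $X'$ differ in entry $p$. The run that skips $p$ is the same for both. By Lemma 3.1, its filtered family differs from that of $X$, and from that of $X'$, by adding or removing at most one vector. In each comparison the larger family is incoherent. Two applications of Lemma 3.2 give the factor $e^\varepsilon$ and the additive term $(1+e^{\varepsilon/2})\delta/3\le\delta$. The time is dominated by the inner products in the filter. ■

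## 4 Gaussian Data

### 4.1 Noise scaling

The noise in Algorithm 2 has expected squared norm $\sum_jb_j^{-2}$. The scaled entries have variances $\lambda_j=b_j^2\sigma_j^2$. To keep them short, $\|\lambda\|_1$ must be small, which is the constraint used in [16]. To keep them nearly orthogonal, $\|\lambda\|_2$ must be small as well.

**Lemma 4.1.** *Subject to $\|\lambda\|_1\le r_1$ and $\|\lambda\|_2\le r_2$, the sum $\sum_jb_j^{-2}$ is minimized up to a factor $2$ by*

$$b_j^{-2}=\frac{\sigma_j\|\sigma\|_1}{r_1}+\frac{\sigma_j^{4/3}\|\sigma\|_{4/3}^{2/3}}{r_2},\qquad\text{for which}\qquad\sum_jb_j^{-2}=\frac{\|\sigma\|_1^2}{r_1}+\frac{\|\sigma\|_{4/3}^2}{r_2}.$$

**Proof.** This choice has $\lambda_j\le r_1\sigma_j/\|\sigma\|_1$ and $\lambda_j\le r_2(\sigma_j/\|\sigma\|_{4/3})^{2/3}$, so it is feasible. For any $b$, Hölder's inequality applied to $\sigma=(b\odot\sigma)\odot b^{-1}$ gives

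$$\|\sigma\|_1^2\le\|\lambda\|_1\sum_jb_j^{-2},\qquad\|\sigma\|_{4/3}^2\le\|\lambda\|_2\sum_jb_j^{-2}.$$

So every feasible $b$ costs at least the larger of the two terms. ■

### 4.2 Expected error

**Theorem 3.** *Let $\delta>0$ and $\hat\mu=\mu$. Choose $b$ by Lemma 4.1 with $r_1=10^{-6}\varepsilon^2/\ell$ and $r_2=r_1/L_0$. Then Algorithm 2 has*

$$\mathrm{Err}=O\left(\frac{\ln n}{\varepsilon^2}\left(\|\sigma\|_1^2+L\,\|\sigma\|_{4/3}^2\right)\right).$$

**Proof.** Apply Lemma 2.1 with $t=8\ell$. Except with probability $3n^2e^{-8\ell}$, all $i\ne j$ satisfy

$$\|a_i\|^2\le33r_1\le\rho/9,\qquad|\langle a_i,a_j\rangle|\le16\ell r_2\le\kappa/9.\tag{7}$$

The filter then keeps every entry. Given (7), each event $|\langle u,a_i\rangle|>2\tau$ has probability at most $2e^{-2\tau^2/\rho}=2e^{-16\ell}$.

Let $\omega_i=h(\langle u,a_i\rangle)$ for $i\in U$, and $\omega_i=0$ otherwise. We have shown that all $\omega_i$ equal $1$, except with probability $n^{-6}$. The output minus $f(X)$ is

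$$u\odot b^{-1}-\sum_i(1-\omega_i)(x_i-\mu).$$

The second term has norm at most $\sum_i\|x_i-\mu\|$, whose fourth moment is at most $3n^4\|\sigma\|_2^4$. By Cauchy–Schwarz, its expected squared norm is at most $\sqrt3\,n^2\|\sigma\|_2^2\cdot n^{-3}\le\|\sigma\|_2^2$. Hence $\mathrm{Err}\le2\sum_jb_j^{-2}+2\|\sigma\|_2^2$, and Lemma 4.1 gives the claim. ■

For standard data, $\|\sigma\|_1^2=d^2$ and $\|\sigma\|_{4/3}^2=d^{3/2}$. The two terms meet at $L=\sqrt d$.

### 4.3 All values of δ

A very small $\delta$ can be removed by mixing the output with a uniform distribution. This is a known device, see for example [14].

**Corollary 4.1.** *For standard data there is a polynomial-time $(\varepsilon,0)$-DP algorithm with $\mathrm{Err}=O(d^{5/2}\ln^2(n)/\varepsilon^2)$.*

**Proof.** If $\varepsilon<1/n$, output $0$, which has error $nd$. Otherwise let $\eta=n^{-2}(2n+1)^{-d}$. Run the algorithm of Theorem 3 with $\delta=\varepsilon\eta$, clamp, and round to integers. With probability $n^{-2}$, replace the result by a uniform integer point of $[-n,n]^d$.

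Every point receives mass $\eta$ from the replacement. Since $\delta+\eta\le e^\varepsilon\eta$, this absorbs the additive term, and the algorithm is $(\varepsilon,0)$-DP.

We have $\ln(1/\delta)=O(d\ln n)$, so Theorem 3 gives the stated bound before the modifications. By (3), they increase the error by at most a constant factor plus $O(d)$. ■

**Theorem 4.** *For all $n,d,\sigma$, all $\varepsilon\le1$ and all $0\le\delta\le1/n$, there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm with $\mathrm{Err}=\tilde O(\Psi)$, where $\Psi$ is given by (2).*

**Proof.** For standard data in dimension $j$, there are four options: output $0$, use Theorem 3 if $\delta>0$, use Corollary 4.1, or use (4). The smallest of the four bounds is $\tilde O(R(j))$.

In general, subtract $\mu$ and split the dimensions into the $O(\ln(2d))$ blocks $\{j,\dots,2j-1\}\cap[d]$ for $j=1,2,4,\dots$. Divide $\varepsilon$ and $\delta$ evenly among the blocks, which changes $R$ only by logarithmic factors. In each block, standardize the data, use the best option and scale back. As $R$ is increasing, the block starting at $j$ contributes $\tilde O(\sigma_j^2R(j))$. ■

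Theorem 1 is needed here only when $\varepsilon\sqrt n<\min\{L,d\}$.

## 5 Lower Bounds

### 5.1 A bound for all algorithms

The part of $\Psi$ that does not involve $\delta$ follows from the standard fingerprinting argument [10, 12]. I include the short version that is needed here.

**Lemma 5.1.** *There is a constant $c>0$ such that, for standard data and $n\ge10^4$, every $(\varepsilon,\delta)$-DP algorithm $M$ has $\mathrm{Err}(M)\ge c\min\{nd,\ d^2/\varepsilon^2\}$.*

**Proof.** Assume that $\mathcal E=\sqrt{\mathrm{Err}(M)}$ is finite, and put $F=\mathcal E+\sqrt d$. Let $Y_i=M(X)-\sum_{j\ne i}x_j$. Define $Y_i'$ in the same way, after replacing $x_i$ by an independent copy. Both have second moment at most $F^2$. Since $Y_i'$ is independent of $x_i$, the positive and negative parts of $\langle x_i,Y_i'\rangle$ have the same mean, which is at most $F/\sqrt{2\pi}$.

Let $P$ and $P'$ be the laws of $(x_i,Y_i)$ and $(x_i,Y_i')$. The measure $(P-e^\varepsilon P')_+$ is at most $P$. By privacy, its first marginal is at most $\delta\cdot\mathcal N(0,I)$. By Cauchy–Schwarz, the integral of $|\langle x,y\rangle|$ against it is at most $\sqrt{\delta d}\,F$. The same holds with $P$ and $P'$ exchanged. Treating the positive and negative parts separately gives

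$$\mathbb E\langle x_i,Y_i\rangle\le\left(\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}+2\sqrt{\delta d}\right)F\le\left(0.94\,\varepsilon+2\sqrt{d/n}\right)F .$$

The average of the left side over $i$ is

$$d+\tfrac1n\mathbb E\langle f(X),M(X)-f(X)\rangle\ge d-\sqrt{d/n}\,F.$$

So $d\le\xi(\mathcal E+\sqrt d)$, where $\xi=0.94\,\varepsilon+3\sqrt{d/n}\le0.97\sqrt d$. It follows that $\mathcal E\ge0.03\,d/\xi$. ■

### 5.2 A bound for efficient algorithms

In the *bipartite planted clique* problem, a test is given integers $k,r$ and a matrix $G\in\{\pm1\}^{N\times d}$. Under the null hypothesis, the entries of $G$ are independent and uniform. Under the planted hypothesis, a uniformly random set $K$ of $k$ rows and a uniformly random set $C$ of $r$ columns are also chosen, and the entries in $K\times C$ are set to $+1$.

**Conjecture 5.1** (Brennan and Bresler [5, Conjecture 2.3]). *If $N$ and $d$ are polynomial in one another, $k=o(\sqrt N)$ and $r=o(\sqrt d)$, then no polynomial-time test has error probability tending to $0$ under both hypotheses.*

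Using group privacy to transfer the hardness of a planted problem goes back to Georgiev and Hopkins [11]. The additional idea here is to use the *direction* of the algorithm's error. The planted entries move the sum in a hidden direction, and a private algorithm cannot follow this move. The move may be much smaller than the total error, but it tilts the error vector enough to reveal the other planted rows.

**Lemma 5.2.** *Let $M$ be $(\varepsilon,\delta)$-DP, with its error measured on standard data. Suppose that $k\le n$ and $r\le d$ satisfy*

$$\frac{2d\ln n}r\le k\varepsilon\le\min\left\{\frac L2,\ \frac d{2304}\right\}.\tag{8}$$

*Then there is a test for $N=2n$ that calls $M$ once, otherwise runs in polynomial time, and has error probability*

$$O\left(\frac{\varepsilon\,\mathrm{Err}(M)}{krd}+\frac1{\ln n}\right)$$

*under both hypotheses.*

**Proof.** Put

$$\beta=k\sqrt r,\qquad\theta=2\sqrt{k\varepsilon/d}\le\frac1{24},\qquad D=\frac\beta{24\theta},\qquad\text{so that}\quad D^2=\frac{krd}{2304\,\varepsilon}.$$

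*The test.* For $i\le n$, let $z_{i,j}=G_{i,j}|g_{i,j}|$, where the $g_{i,j}$ are independent standard normals. Draw a uniformly random orthogonal matrix $Q$, and let $X$ have entries $x_i=Qz_i$. Compute

$$w=Q^T\left(f(X)-M(X)\right).$$

Answer "planted" if $\|w\|>D$, or if some row $G_i$ with $i>n$ has $\langle G_i,w\rangle>2D\sqrt{\ln n}$.

*Null hypothesis.* Here $X$ is standard data, so $\Pr[\|w\|>D]\le\mathrm{Err}(M)/D^2$. The last $n$ rows are independent of $w$. If $\|w\|\le D$, Hoeffding's inequality shows that each of them exceeds the threshold with probability at most $n^{-2}$.

*Planted hypothesis.* By (8), $k\ge2\ln n$. By Chebyshev's inequality, $k/4\le|K\cap[n]|\le3k/4$ except with probability $4/k$. Condition on such a $K$ and on $C$, and put

$$v=\mathbf 1_C/\sqrt r,\qquad V=\sum_{i\in K\cap[n]}z_i .$$

The mean of $V$ is $|K\cap[n]|\sqrt{2r/\pi}\;v$, which has length between $0.199\beta$ and $0.6\beta$. By (8),

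$$\mathbb E\|V-\mathbb EV\|^2\le kd\le\frac{\beta^2}{2\ln n}.$$

So, except with probability $O(1/\ln n)$,

$$\langle V,v\rangle\ge\beta/6\qquad\text{and}\qquad\|V\|\le\beta.\tag{9}$$

Let $X^0$ be $X$ with the entries in $K$ replaced by $0$. The remaining $z_i$ are standard normal, so $X^0$ is independent of $Q$. Consider the set

$$S=\left\{y:\ \langle y-f(X^0),Qv\rangle>\theta\,\|y-f(X^0)\|\right\}.$$

The vector $Qv$ is uniform on the sphere and independent of $(X^0,M(X^0))$. Lemma 2.2 gives $\Pr[M(X^0)\in S]\le e^{-2k\varepsilon}$. Apply (1) for each fixed $(X,Q)$ and average. Since $\delta\le e^{-2k\varepsilon}$ by (8),

$$\Pr[M(X)\in S]\le(1+k)e^{-k\varepsilon}\le2/n .$$

Suppose that (9) holds and $M(X)\notin S$. If $\|w\|>D$, the test is correct, so suppose also that $\|w\|\le D$. Since $Q^T(M(X)-f(X^0))=V-w$, we get $\langle V-w,v\rangle\le\theta(\beta+D)\le\beta/12$. Hence

$$\langle w,v\rangle\ge\beta/12=2\theta D .$$

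Let $i$ be the first row of $K$ with $i>n$. Then

$$\langle G_i,w\rangle=\sqrt r\,\langle v,w\rangle+\sum_{j\notin C}G_{i,j}w_j .$$

By (8), the first term is at least $4D\sqrt{k\varepsilon r/d}>4D\sqrt{\ln n}$. The signs in the second term are independent of everything used so far. That term is therefore at least $-2D\sqrt{\ln n}$, except with probability $n^{-2}$. So the test answers "planted". ■

**Theorem 5.** *Assume Conjecture 5.1. Let $d\le n^{O(1)}$, $\sigma$, $\varepsilon\le1$ and $\delta\le1/n$ be functions of $n$ that are computable in time polynomial in $n$. Let $M$ be a polynomial-time $(\varepsilon,\delta)$-DP algorithm.*

1. *Suppose that the data is standard, $d\ge n^{\Omega(1)}$, and $H=\min\{L,d,\varepsilon\sqrt n\}$ satisfies $H/(\sqrt d\ln n)\to\infty$. Then $\mathrm{Err}(M)$ is not $o(d^{3/2}H/\varepsilon^2)$.*
2. *For any $\sigma$, there is no $\gamma>0$ such that $\mathrm{Err}(M)\le n^{-\gamma}\Psi$ for all large $n$.*

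**Proof.** *Part 1.* Suppose that $\mathrm{Err}(M)=\eta\,d^{3/2}H/\varepsilon^2$ with $\eta\to0$. Choose $\omega\to\infty$ so slowly that $\eta\omega^2\to0$ and $2\omega^2\sqrt d\ln n\le H$. Put

$$k=\left\lceil\frac H{\omega\varepsilon}\right\rceil,\qquad r=\left\lceil\frac{\sqrt d}\omega\right\rceil .$$

For large $n$ both fractions are at least $1$, using $H\le d$. So $k\le2\sqrt n/\omega$ and $r\le2\sqrt d/\omega$. Also $\sqrt d\le H\le\sqrt n$, so $d$ and $n$ are polynomial in one another. The conjecture thus applies.

Condition (8) holds for large $n$, because $k\varepsilon r\ge H\sqrt d/\omega^2\ge2d\ln n$ and $k\varepsilon\le2H/\omega$. Lemma 5.2 gives a test with error probability $O(\eta\omega^2+1/\ln n)$, which contradicts the conjecture.

*Part 2.* Suppose that such a $\gamma$ exists, and let $j$ attain the maximum in (2). Define an algorithm $M'$ for standard data in dimension $j$ as follows. Append $d-j$ fresh standard normal coordinates to each entry, multiply element-wise by $\sigma$, add $\mu$ and run $M$. Then subtract $n\mu$, divide by $\sigma$ and keep the first $j$ coordinates. This algorithm is $(\varepsilon,\delta)$-DP, and

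$$\mathrm{Err}(M')\le\mathrm{Err}(M)/\sigma_j^2\le n^{-\gamma}R(j).$$

By Lemma 5.1, $c\min\{nj,j^2/\varepsilon^2\}\le n^{-\gamma}R(j)$. As $R(j)\le nj$, the minimum must be $j^2/\varepsilon^2$ for large $n$. With $H=\min\{L,j,\varepsilon\sqrt n\}$, this gives $cn^\gamma\le1+H/\sqrt j$.

So $H\ge\frac c2n^\gamma\sqrt j$ for large $n$. Since $H\le j$, it follows that $j\ge n^{\Omega(1)}$. It also follows that $\mathrm{Err}(M')\le2n^{-\gamma}j^{3/2}H/\varepsilon^2$. This contradicts Part 1. ■

## 6 Evaluation under Zipf's Law

The experiments in [16] draw the standard deviations from Zipf's law. Formula (2) lets us evaluate this family directly.

Let $\sigma_j=j^{-\alpha}$ for a fixed $\alpha\ge0$, let $d^2/\varepsilon^2\le n\le d^{O(1)}$, and put $L_*=\min\{L,d\}$. Then $\varepsilon^2\Psi$ is of order

$$\max_{j\in[d]}j^{2-2\alpha}+\max_{j\in[d]}j^{3/2-2\alpha}\min\{L,j\}.$$

The first term alone is the optimum without a limit on time. This follows from Theorem 1 and Lemma 5.1, using the blocks of Theorem 4 and the embedding of Theorem 5. The table shows $\varepsilon^2$ times the error, up to factors $d^{o(1)}$.

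| Skewness | Noise in [16] | Best in polynomial time | Best without a time limit |
|---|---|---|---|
| $0\le\alpha\le3/4$ | $L\,d^{2-2\alpha}$ | $d^{2-2\alpha}+L_*\,d^{3/2-2\alpha}$ | $d^{2-2\alpha}$ |
| $3/4\le\alpha\le1$ | $L\,d^{2-2\alpha}$ | $d^{2-2\alpha}+L_*^{5/2-2\alpha}$ | $d^{2-2\alpha}$ |
| $1\le\alpha\le5/4$ | $L$ | $L_*^{5/2-2\alpha}$ | $1$ |
| $\alpha\ge5/4$ | $L$ | $1$ | $1$ |

Under Conjecture 5.1, pure differential privacy therefore has a polynomial gap between efficient and unrestricted algorithms exactly when $\alpha<5/4$.

## 7 Discussion & Future work

The threshold $\sqrt d$ has the same source in the upper and lower bounds. Inner products of independent standard entries fluctuate by about $\sqrt d$. The filter removes any group of entries that is much more correlated than this. The reduction plants a group whose correlation is just below it. The matching bounds say that, when $\min\{L,d\}\le\varepsilon\sqrt n$, no efficient inspection of the data helps much more than comparing pairs.

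Two questions remain open. The first is whether the same error can be reached in nearly linear time, since only the filter is quadratic in $n$. The second is whether the factor $\ln n$ between Theorem 3 and Part 1 of Theorem 5 can be closed.

### 7.1 Limitations

Theorem 5 depends on Conjecture 5.1, read in the same model of computation as the algorithms. All the other theorems and lemmas, including the reduction in Lemma 5.2, are unconditional.

The constants are large and have not been optimized. The gain over the Gaussian Mechanism is asymptotic, and it appears only when $\ln(1/\delta)$ is much larger than $\ln n$.

As in [16], the variances and the mean are taken as known. The center does not have to be exact, however. By (7) and Cauchy–Schwarz, the scaled entries remain incoherent whenever $\|b\odot(\hat\mu-\mu)\|\le\kappa/(2\sqrt\rho)$. This holds even if $\hat\mu$ was computed privately from the same data. I do not treat unknown variances.

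## 8 Conclusion

Clipping and adding Gaussian noise multiplies the whole error of a private Gaussian sum by $\ln(1/\delta)$. Filtering correlated pairs and drawing the noise first moves this factor from $\|\sigma\|_1^2$ to the smaller quantity $\|\sigma\|_{4/3}^2$, at the cost of a factor $\ln n$. Under the bipartite planted clique conjecture, the best error in polynomial time is the quantity $\Psi$ in (2), up to a factor $n^{o(1)}$.
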